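# THE NOISE CAN BE SWITCHED OFF BUT NOT TURNED DOWN: SENSITIVITY ANALYSIS FOR POLYNOMIAL MODELS WITH HIDDEN GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** The noise of a stochastic computer model is often neither observed nor controlled. We ask what the outputs reveal about the same model at another noise level. The question is answered for models that are polynomial in the inputs and in finitely many Gaussian variables. The degree and the number of noise variables are unknown, and no genericity is assumed. The output law always determines the noiseless model, hence its Sobol indices, and the leading small-noise coefficient of every cumulant. The proof is by reduction modulo primes. In general no other level is determined: two indistinguishable models can have any polynomial mean responses that agree at level zero and at the observed level. An estimator of the noiseless indices is built that is asymptotically normal at the parametric rate for each fixed model. Uniformly over models with $r\ge2$ noise variables, no design with $T$ runs beats the rate $T^{-1/(2r)}$.

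**Key words.** Sobol, sensitivity, stochastic model, identifiability, polynomial chaos, Gaussian moments.

**AMS subject classifications.** 62E10, 62F12, 60E10, 65C05

## 1. Introduction

A stochastic computer model can be written $Y=f(X,Z)$, where the input $X$ is chosen by the user and the noise $Z$ is hidden. Sobol indices extend to such models in several ways [8, 14]. Mazo [14] considers two: the noise is either counted in the total variance or averaged out. Both kinds depend only on the law of $Y$ given $X$. They can therefore be estimated by exploring the inputs and repeating the runs, and the balance between these operations is studied in [12, 14, 17].

A third way of removing the noise is to set it to zero. Many stochastic models are built by perturbing a deterministic one, and $f(x,0)$ is then the model that was perturbed. More generally, the numerical tests of [14] compare a high noise level with a low one, which suggests looking at the whole family $f(X,\sigma Z)$. Only $\sigma=1$ can be run. For which $\sigma$ do these runs determine the sensitivity indices?

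Without a restriction on $f$, the answer is $\sigma=1$ only. We study polynomial models with Gaussian noise. They include every fixed sequence of additions, multiplications and Gaussian draws, such as an Euler scheme for a polynomial stochastic differential equation. They also include stochastic polynomial chaos expansions with a Gaussian latent variable [18].

Earlier identifiability results aim at recovering the whole function, up to a relabeling of the noise. This is possible under comonotonicity [6], but not in general when the noise is multivariate [15]. It fails even for polynomials: Grünbaum [7] found cubic forms in two Gaussian variables that have the same law and are not related by an orthogonal map. Chen, Li, Li and Zhang [2] obtain recovery for randomly perturbed quadratic or low-rank forms with many outputs. Assaad [1] obtains it for all polynomials from joint moments at correlated values of the noise, which requires control of $Z$. To our knowledge, it has not been asked which features of $f$ are always determined when $f$ itself is not.

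We show that exactly two levels are always determined, $\sigma=1$ and $\sigma=0$. The positive part holds for a scalar output and for all polynomials, of any degrees and in any numbers of variables. The negative part rests on an explicit pair of quartics.

Section 2 defines the models and the indices. Level zero is treated in Section 3 and the other levels in Section 4. Section 5 deals with estimation and is followed by a discussion. Appendix A contains the proofs, which use two arithmetic lemmas from Appendix B.

## 2. Sensitivity analysis at a given noise level

**2.1. Polynomial models.** The input $X=(X_1,\dots,X_p)$ has a known law. Its components are independent, and each has an infinite support and finite moments of all orders. Thus a polynomial that vanishes at $X$ almost surely is zero. The noise $Z$ is a standard Gaussian vector in $\mathbf R^r$, independent of $X$ and drawn afresh at each run.

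A *polynomial model* is a real polynomial $f(x,z)$. The degree and the dimension $r$ are arbitrary, and $Z$ always has the dimension required by the polynomial it enters. Two models $f$ and $\tilde f$ are *equivalent* if $f(x,Z)$ and $\tilde f(x,Z)$ have the same law for every $x$. Equivalent models produce data with the same law under every design, sequential or not. A quantity is *identifiable* if it takes the same value on any two equivalent polynomial models.

**EXAMPLE 1.** A discrete-time epidemic with a noisy contact rate is given by a fixed $I_0$ and
$$I_t=I_{t-1}+(X_1+Z_t)I_{t-1}(1-I_{t-1})-X_2I_{t-1},\qquad t=1,\dots,r.$$
The output $Y=I_r$ is a polynomial model, and $f(x,0)$ is the output of the deterministic recursion.

**2.2. Definition of the sensitivity indices.** For $\sigma\ge0$, the *mean response at level $\sigma$* is $g_\sigma(x)=\mathrm E f(x,\sigma Z)$. It is a polynomial in $(x,\sigma^2)$, and $g_0=f(\cdot,0)$. The indices of the first and second kinds [14] at level $\sigma$ are
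$$S_j'(\sigma)=\frac{\operatorname{Var}\mathrm E(g_\sigma(X)|X_j)}{\operatorname{Var}f(X,\sigma Z)},\qquad S_j''(\sigma)=\frac{\operatorname{Var}\mathrm E(g_\sigma(X)|X_j)}{\operatorname{Var}g_\sigma(X)}.$$
They differ by the factor $\rho(\sigma)=\operatorname{Var}g_\sigma(X)/\operatorname{Var}f(X,\sigma Z)$, so they rank the inputs in the same way.

**DEFINITION 2.1** (Sobol indices of the third kind). *If $g_0$ is not constant, put*
$$S_j'''=\frac{\operatorname{Var}\mathrm E(f(X,0)|X_j)}{\operatorname{Var}f(X,0)},\qquad j=1,\dots,p.$$

This is the common limit of $S_j'(\sigma)$ and $S_j''(\sigma)$ as $\sigma\to0$. It can be far from both indices at level one. For $Y=X_1Z^2+X_2(1-Z^2)$ we have $S_1''(1)=1$ and $S_1'''=0$. Averaging more repetitions therefore does not approach it.

## 3. Switching the noise off

**3.1. Small-noise cumulants.** Fix $x$ and write $P=f(x,\cdot)$. By the implicit function theorem, the equation
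$$\zeta=\lambda\nabla P(\zeta)\tag{3.1}$$
has a unique analytic solution $\zeta(\lambda)$ near $\lambda=0$ with $\zeta(0)=0$. Put
$$\Lambda_P(\lambda)=\lambda P(\zeta(\lambda))-\tfrac12|\zeta(\lambda)|^2,\qquad \tau_k(P)=\Lambda_P^{(k)}(0).$$
We identify $\Lambda_P$ with its Taylor series. With $b=\nabla P(0)$ and $H=\nabla^2P(0)$, the first coefficients are
$$\tau_1=P(0),\qquad\tau_2=|b|^2,\qquad\tau_3=3\,b^\top Hb.$$

Let $\kappa_k$ denote the $k$th cumulant. Let $\beta_P(y)=\inf\{|z|:P(z)=y\}$ be the reliability index of Hasofer and Lind [9]. The following facts are classical in the Laplace method and are proved for completeness.

**PROPOSITION 3.1.**

(i) *For every $k\ge1$, as $\sigma\to0$,*
$$\kappa_k(P(\sigma Z))=\tau_k(P)\,\sigma^{2k-2}+O(\sigma^{2k}).$$

(ii) *If $\nabla P(0)\ne0$, then $\Lambda_P'$ is a diffeomorphism from a neighborhood of $0$ onto a neighborhood of $P(0)$, and for small $\lambda$*
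$$\beta_P(\Lambda_P'(\lambda))^2=2\big(\lambda\Lambda_P'(\lambda)-\Lambda_P(\lambda)\big).$$

**3.2. Identifiability.** The series $\Lambda_P$ describes the limit $\sigma\to0$. The main result is that it is determined at $\sigma=1$.

**THEOREM 3.2.** *Let $P$ and $Q$ be real polynomials, of any degrees and in any numbers of variables. If $\mathrm E P(Z)^k=\mathrm E Q(Z)^k$ for all $k\ge1$, then $\Lambda_P=\Lambda_Q$. In particular,*
$$P(0)=Q(0)\quad\text{and}\quad|\nabla P(0)|=|\nabla Q(0)|.$$
*If these gradients are nonzero, then $\beta_P=\beta_Q$ near $P(0)$.*

The mechanism is easiest to see when $P=\sum_\alpha a_\alpha z^\alpha$ has integer coefficients. Let $\ell$ be an odd prime. Modulo $\ell$ we have $P^\ell\equiv\sum_\alpha a_\alpha z^{\ell\alpha}$, and $\ell$ divides $\mathrm E Z^{\ell\alpha}$ whenever $\alpha\neq0$. Hence
$$\mathrm E P(Z)^\ell\equiv P(0)\pmod\ell .$$
The moments of prime order thus determine $P(0)$. Reduction modulo primes has been applied to Gaussian moments before, in work on the Gaussian moments conjecture [3, 16]. That conjecture concerns complex polynomials whose moments all vanish.

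To state the consequences for sensitivity analysis, put $v(x)=|\nabla_zf(x,0)|^2$. Let $\tilde X_{-j}$ be $X$ with all components but the $j$th redrawn independently. Let $m^*(\sigma)$ be the real number of repetitions that minimizes the bound on the ranking error in [14, (3.2)], for the model at level $\sigma$.

**COROLLARY 3.3.** *The functions $g_0$ and $v$ are identifiable. If $g_0$ is not constant, then so are its Sobol indices of all orders, its total indices, and the limits*
$$\lim_{\sigma\to0}\frac{1-\rho(\sigma)}{\sigma^2}=\frac{\mathrm E v(X)}{\operatorname{Var}g_0(X)},\qquad
\lim_{\sigma\to0}\frac{m^*(\sigma)}{\sigma^2}=\sqrt{\frac{\sum_j\mathrm E\,v(X)v(\tilde X_{-j})}{\sum_j\operatorname{Var}\big(g_0(X)g_0(\tilde X_{-j})\big)}}.$$

Theorem 3.2 is applied to each $x$ separately. The identification of $g_0$ and $v$ therefore needs no assumption on how the coefficients of $f(x,\cdot)$ depend on $x$.

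**3.3. Models that also make discrete choices.** The Gaussian part of the noise can be switched off while a discrete part is left running.

**THEOREM 3.4.** *Let $J$ and $J'$ take finitely many values and be independent of $Z$. Let $(P_i)$ and $(Q_i)$ be real polynomials indexed by these values. If $P_J(Z)$ and $Q_{J'}(Z)$ have the same moments, then the random series $\Lambda_{P_J}$ and $\Lambda_{Q_{J'}}$ have the same law. In particular, so have $P_J(0)$ and $Q_{J'}(0)$.*

*Remark* 3.5. Polynomials cannot be replaced by entire functions. With $\Phi$ the normal distribution function, both $\Phi(Z_1)$ and $\exp(-(Z_1^2+Z_2^2)/2)$ are uniform on $[0,1]$, and their values at zero are $1/2$ and $1$. Nor can the Gaussian law be replaced by an arbitrary symmetric law. If $A$ is the cosine of a uniform angle, then $A$ and $2A^2-1$ have the same law.

## 4. Turning the noise down

Since levels zero and one are both determined, one might expect the levels between them to be determined too. This is false. For $z\in\mathbf R^8$, put $e_i=(z_{2i-1}^2+z_{2i}^2)/2$ and
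$$P_*(z)=(e_1+e_2)(1-e_3-e_4),\qquad Q_*(z)=e_1-(e_1+e_2+e_3)\,e_4.$$

**PROPOSITION 4.1.** *The variables $P_*(Z)$ and $Q_*(Z)$ have the same law, whereas*
$$\mathrm E P_*(\sigma Z)=2\sigma^2-4\sigma^4,\qquad \mathrm E Q_*(\sigma Z)=\sigma^2-3\sigma^4.\tag{4.1}$$
*As $\sigma\to0$, the $k$th cumulants of $P_*(\sigma Z)$ and $Q_*(\sigma Z)$ are equivalent to $2(k-1)!\,\sigma^{2k}$ and $(k-1)!\,\sigma^{2k}$, respectively.*

Theorem 3.2 is thus sharp for every cumulant. The coefficient of $\sigma^{2k-2}$ in Proposition 3.1 is identifiable, and the next coefficient is not.

The proof uses the algebra of beta and gamma variables, for which see [5]. The search for such a pair was prompted by the cancellations that Long [13] found for complex polynomials.

The pair leads to a complete description of how the mean responses of equivalent models can differ.

**THEOREM 4.2.** *Let $\gamma(x,s)$ and $\tilde\gamma(x,s)$ be real polynomials. The following are equivalent.*

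(i) *There are equivalent polynomial models whose mean responses are $\gamma(x,\sigma^2)$ and $\tilde\gamma(x,\sigma^2)$ for all $\sigma\ge0$.*

(ii) $\gamma(\cdot,0)=\tilde\gamma(\cdot,0)$ *and* $\gamma(\cdot,1)=\tilde\gamma(\cdot,1)$.

*Nine noise variables suffice in* (i).

Let $R_j(\sigma)$ be the rank of the $j$th input at level $\sigma$. Following [14], the error of estimated ranks $\widehat R_j$ is measured by
$$\mathrm{MRE}(\sigma)=\mathrm E\sum_{j=1}^p|\widehat R_j-R_j(\sigma)|.$$

**COROLLARY 4.3.** *Let $p\ge2$, $\sigma>0$ and $\sigma\ne1$. There are two equivalent polynomial models whose rankings at level $\sigma$ are opposite. Every procedure based on runs at level one, whatever its design and budget, has $\mathrm{MRE}(\sigma)\ge\lfloor p^2/4\rfloor$ on one of them.*

The bound equals the error made by giving every input the middle rank without running the model.

**EXAMPLE 2.** Let $X_1$ and $X_2$ have unit variance. The two models below are equivalent. The table gives $S_1''(\sigma)$, computed from (4.1).

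| Model | $\sigma=0$ | $\sigma=1/2$ | $\sigma=1/\sqrt2$ | $\sigma=1$ |
|---|---|---|---|---|
| $8X_1P_*(Z)+X_2$ | $0$ | $4/5$ | $0$ | $256/257$ |
| $8X_1Q_*(Z)+X_2$ | $0$ | $1/5$ | $4/5$ | $256/257$ |

## 5. Estimation of the indices of the third kind

**5.1. A two-stage estimator.** Draw $n$ independent inputs $X^{(i)}$ and run the model $m$ times at each, with outputs $Y^{(i,1)},\dots,Y^{(i,m)}$. The number $m\ge1$ is fixed. For a polynomial model $h$, let
$$M_K(h)=\big(\mathrm E\,X^\alpha h(X,Z)^k\big)_{|\alpha|+k\le K},$$
and let $\widehat M_K$ be the corresponding vector of averages over the $nm$ runs.

We first cut the set of all models into countably many pieces. Let $\mathcal C_N$ be the space of polynomial models of degree at most $N$ with $N$ noise variables. The sets
$$\{(h,h')\in\mathcal C_N^2:M_K(h)=M_K(h')\}$$
are algebraic and decrease with $K$. By Hilbert's basis theorem, they are constant from some order $k_N\ge2$ on.

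If $M_K(h)=M_K(h')$ for all $K$, then each polynomial $\mathrm E h(x,Z)^k-\mathrm E h'(x,Z)^k$ is orthogonal to all polynomials in $X$, so it is zero. Theorem 3.2 then gives
$$M_K(h)=M_K(h')\ \text{for all }K\quad\Longrightarrow\quad h(\cdot,0)=h'(\cdot,0).\tag{5.1}$$
There is therefore a map $\chi_N$ on $M_{k_N}(\mathcal C_N)$ such that $h(\cdot,0)=\chi_N(M_{k_N}(h))$ for $h\in\mathcal C_N$. Its graph is a polynomial image of $\mathcal C_N$, so it is semialgebraic.

The cell decomposition theorem [4, §4.2] states that the domain of a semialgebraic map is a finite union of embedded $C^2$ submanifolds, on each of which the map is $C^2$. Apply it to each $\chi_N$, and write each manifold as a countable union of nonempty compact sets. List all the resulting triples as $(N_i,\mathcal M_i,\mathcal L_i)$, $i\ge1$, where $\mathcal L_i$ is compact in the manifold $\mathcal M_i$. Put
$$\mathcal F_i=\{h\in\mathcal C_{N_i}:M_{k_{N_i}}(h)\in\mathcal L_i\}.$$
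Every model belongs to some $\mathcal F_i$. Each $\mathcal F_i$ is compact, because $\mathrm E h(X,Z)^2$ is a positive definite quadratic form in $h$.

Finally, choose $K_n\to\infty$ so slowly that, for large $n$,
$$\max_{i\le K_n}\ \sup_{h\in\mathcal F_i}\ \sum_{|\alpha|+k\le K_n}\mathrm E\,X^{2\alpha}h(X,Z)^{2k}\le n^{1/4}.\tag{5.2}$$
All these choices depend only on the law of $X$.

---

**Algorithm 5.1** Estimate the noiseless model

**Stage 1.** Find the least $i$ such that $|\widehat M_{K_n}-M_{K_n}(h)|\le n^{-1/4}$ for some $h\in\mathcal F_i$.

**Stage 2.** Project $\widehat M_{k_{N_i}}$ to the nearest point of $\mathcal M_i$ and apply $\chi_{N_i}$. Call the result $\widehat g_0$, and return the vector $\widehat{\mathbf S}'''$ of its first-order Sobol indices. If a step is undefined, return zero.

---

**THEOREM 5.1.** *Fix $m\ge1$. For every polynomial model with nonconstant $g_0$ there is a nonnegative definite matrix $\Xi$ such that, as $n\to\infty$,*
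$$\sqrt n\,(\widehat{\mathbf S}'''-\mathbf S''')\xrightarrow{d}N(0,\Xi).$$

Neither the degree nor the noise dimension is given to the algorithm, and no repetitions are needed. The theorem is an existence result: we do not claim that the algorithm is practical.

**5.2. A lower bound for all designs.** The convergence in Theorem 5.1 is not uniform, and no other estimator or design makes it so. The same gap between pointwise and uniform rates is known for finite mixtures [10]. For $a\in\mathbf R^{r-1}$, let
$$f_a(x,z)=x_2+x_1\Big(1+z_r+\sum_{i<r}a_i(z_i^2-1)\Big).$$

**THEOREM 5.2.** *Let $p\ge2$ and $r\ge2$. There is $c>0$, depending only on $r$ and the law of $X$, with the following property. For every $T\ge1$ and every estimator $\widehat S$ based on $T$ runs, at inputs that may be chosen sequentially,*
$$\sup_{|a|\le1}\ \mathrm P_{f_a}\big(|\widehat S-S_1'''|\ge c\,T^{-1/(2r)}\big)\ge\tfrac14 .$$

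## 6. Discussion

For polynomial models with Gaussian noise, runs at one noise level determine the sensitivity indices at that level and at level zero. In general they determine them at no other level. The noiseless model is identified through the arithmetic of the moments, and this identification is fragile. It needs an exactly polynomial dependence on the noise, and Theorem 5.2 rules out any uniform polynomial rate whose exponent is free of the noise dimension.

Three questions are left open. The first concerns cubic noise. In degree at most two, the proof of Proposition 3.1 gives exactly
$$\kappa_k(P(\sigma Z))=\tau_k\sigma^{2k-2}+\big(\kappa_k(P(Z))-\tau_k\big)\sigma^{2k},$$
so every level is determined among such polynomials. In degree four this fails, and we do not know what happens in degree three. The second question is the exact minimax rate for a given degree and noise dimension. The third is an explicit bound on $k_N$, which would be a first step towards a usable estimator.

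## Appendix A. Proofs

**Proof of Proposition 3.1.** (i) For $\sigma>0$, apply Lemma B.1 to $P_\sigma(z)=P(\sigma z)/\sigma^2$. The solution of (3.1) becomes $\zeta/\sigma$, and $\Lambda_P$ becomes $\Lambda_P/\sigma^2$. The series $c_\alpha$ in (B.1) become $\sigma^{|\alpha|-2}c_\alpha$. Since $|\alpha|\ge2$, the coefficients of $U_{P_\sigma}$ are polynomials in $\sigma$, and so are those of $\log U_{P_\sigma}$. Taking logarithms in Lemma B.1 gives
$$\sigma^{-2k}\kappa_k(P(\sigma Z))=\sigma^{-2}\tau_k(P)+(\log U_{P_\sigma})^{(k)}(0),$$
which proves (i). If $P$ has degree at most two, the last term does not depend on $\sigma$.

(ii) By (3.1), $\Lambda_P'=P(\zeta)$. Hence $\Lambda_P''(0)=|\nabla P(0)|^2>0$ and $|\zeta|^2=2(\lambda\Lambda_P'-\Lambda_P)$.

For small $\lambda$, let $z$ have minimal norm on $\{P=\Lambda_P'(\lambda)\}$. Then $|z|\le|\zeta(\lambda)|$, so $\nabla P(z)$ stays away from zero. Lagrange's condition gives $z=\mu\nabla P(z)$ with $\mu$ small, and local uniqueness gives $z=\zeta(\mu)$. Thus $\Lambda_P'(\mu)=\Lambda_P'(\lambda)$, which forces $\mu=\lambda$. ∎

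**Proof of Theorems 3.2 and 3.4.** We prove Theorem 3.4. Theorem 3.2 follows by taking $J$ and $J'$ constant and using Proposition 3.1 (ii).

Write $\pi_i=\mathrm P(J=i)$ and $\pi_i'=\mathrm P(J'=i)$. By Lemma B.1, equality of the moments reads
$$\sum_i\pi_i\,e^{\Lambda_{P_i}}U_{P_i}=\sum_i\pi_i'\,e^{\Lambda_{Q_i}}U_{Q_i}.$$
Group the terms with the same exponent. By Lemma B.2, for every series $h$,
$$\sum_{i:\Lambda_{P_i}=h}\pi_iU_{P_i}=\sum_{i:\Lambda_{Q_i}=h}\pi_i'U_{Q_i}.$$
At $\lambda=0$ this is $\mathrm P(\Lambda_{P_J}=h)=\mathrm P(\Lambda_{Q_{J'}}=h)$. ∎

**Proof of Corollary 3.3.** We have $g_0(x)=\tau_1(f(x,\cdot))$ and $v(x)=\tau_2(f(x,\cdot))$, so Theorem 3.2 identifies both functions. It remains to check the limits. Put $V_\sigma(x)=\operatorname{Var}f(x,\sigma Z)$. By the law of total variance and the definition in [14],
$$1-\rho(\sigma)=\frac{\mathrm E V_\sigma(X)}{\operatorname{Var}f(X,\sigma Z)},\qquad m^*(\sigma)^2=\frac{\sum_j\mathrm E\,V_\sigma(X)V_\sigma(\tilde X_{-j})}{\sum_j\operatorname{Var}\big(g_\sigma(X)g_\sigma(\tilde X_{-j})\big)}.$$
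Both $g_\sigma$ and $V_\sigma/\sigma^2$ are polynomials in $(x,\sigma)$, equal to $g_0$ and $v$ at $\sigma=0$. The limiting denominators are positive because $g_0$ is not constant. ∎

**Proof of Proposition 4.1.** At $z=Z$, the $e_i$ are independent standard exponential variables. Let $S=e_1+e_2+e_3$ and $B'=e_1/S$. Then $S$ has the gamma law with shape 3, $B'$ has density $2(1-b)$ on $[0,1]$, and $S$, $B'$ and $e_4$ are independent. Moreover,
$$Q_*(Z)=S\,(B'-e_4).$$

Let $B$ have density $2b$ on $[0,1]$ and let $G$ have the gamma law with shape 2, with $S$, $B$ and $G$ independent. The product $SB$ has the gamma law with shape 2, so
$$P_*(Z)\overset{d}{=}S\,B(1-G).$$

It is enough to show that $B(1-G)$ and $B'-e_4$ have the same law. The derivative of $e^t/(1+t)$ is $te^t/(1+t)^2$. Hence, for $0<|\lambda|<1$,
$$\mathrm E\,e^{\lambda B(1-G)}=\int_0^1\frac{2b\,e^{\lambda b}}{(1+\lambda b)^2}\,db=\frac2{\lambda^2}\Big(\frac{e^\lambda}{1+\lambda}-1\Big)=\frac{2(e^\lambda-1-\lambda)}{\lambda^2}\cdot\frac1{1+\lambda}.$$
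The last two factors are $\mathrm E\exp(\lambda B')$ and $\mathrm E\exp(-\lambda e_4)$. The laws are therefore equal.

Replacing $Z$ by $\sigma Z$ multiplies each $e_i$ by $\sigma^2$, which gives (4.1). As $\sigma\to0$, the variables $P_*(\sigma Z)/\sigma^2$ and $Q_*(\sigma Z)/\sigma^2$ converge with all their moments to $e_1+e_2$ and $e_1$. The $k$th cumulants of these limits are $2(k-1)!$ and $(k-1)!$. ∎

**Proof of Theorem 4.2.** Assume (i). Equality at $s=1$ follows from equivalence, and equality at $s=0$ from Theorem 3.2.

Assume (ii). Write $\gamma-\tilde\gamma=s(1-s)\,a(x,s)$ with $a$ a polynomial, and put $c=\gamma-(2s-4s^2)a$. For a polynomial $q(x,s)$, let $q^\sharp(x,w)$ be obtained by replacing each $s^k$ by $w^{2k}/(2k-1)!!$. If $W$ is standard normal, then $\mathrm E\,q^\sharp(x,\sigma W)=q(x,\sigma^2)$. With noise variables $(z,w)\in\mathbf R^9$, define
$$f=c^\sharp(x,w)+a^\sharp(x,w)P_*(z),\qquad\tilde f=c^\sharp(x,w)+a^\sharp(x,w)Q_*(z).$$
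Conditioning on $W$ and using Proposition 4.1 shows that these models are equivalent. By (4.1), their mean responses at $s=\sigma^2$ are
$$c+(2s-4s^2)a=\gamma\quad\text{and}\quad c+(s-3s^2)a=\gamma-s(1-s)a=\tilde\gamma.\qquad∎$$

**Proof of Corollary 4.3.** Put $\bar x_j=x_j/\sqrt{\operatorname{Var}X_j}$. The numbers $0$, $1$ and $\sigma^2$ are distinct. By interpolation in $s$, there are polynomials $\gamma$ and $\tilde\gamma$ that both equal $\sum_j\bar x_j$ at $s=0$ and $s=1$, and that satisfy
$$\gamma(x,\sigma^2)=\sum_jj\,\bar x_j,\qquad\tilde\gamma(x,\sigma^2)=\sum_j(p+1-j)\,\bar x_j.$$
Theorem 4.2 gives equivalent models whose ranks at level $\sigma$ are $j$ and $p+1-j$. The estimated ranks have the same law under both. By the triangle inequality, the two errors add up to at least $\sum_j|p+1-2j|=2\lfloor p^2/4\rfloor$. ∎

**Proof of Theorem 5.1.** Let $f$ be the true model. It belongs to some $\mathcal F_i$, so (5.2) applies to it for large $n$. The $n$ explorations are independent, and averaging over repetitions does not increase second moments. Chebyshev's inequality gives
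$$\mathrm P\big(|\widehat M_{K_n}-M_{K_n}(f)|>n^{-1/4}\big)\le n^{-1/4}.\tag{A.1}$$

Let $i_0$ be the least $i$ such that $\mathcal F_i$ contains a model $h_0$ with $M_K(h_0)=M_K(f)$ for all $K$. For $i<i_0$, the compact sets $\{h\in\mathcal F_i:M_K(h)=M_K(f)\}$ decrease with $K$ and have an empty intersection. One of them is therefore empty. Hence there are $K$ and $\delta>0$ such that $|M_K(h)-M_K(f)|\ge\delta$ on all the $\mathcal F_i$ with $i<i_0$. Together with (A.1), this shows that Stage 1 selects $i_0$ with probability tending to one.

Put $N=N_{i_0}$ and $\theta=M_{k_N}(f)=M_{k_N}(h_0)$, which is a point of $\mathcal M_{i_0}$. By (5.1), $\chi_N(\theta)=h_0(\cdot,0)=g_0$. Since $\mathcal M_{i_0}$ is an embedded $C^2$ submanifold, the nearest-point projection onto it is well defined and $C^1$ near $\theta$, and it fixes $\theta$.

The Sobol indices of a polynomial are rational functions of its coefficients, with a nonzero denominator at $g_0$. Thus, with probability tending to one, $\widehat{\mathbf S}'''$ is a fixed $C^1$ function of $\widehat M_{k_N}$, whose value at $\theta$ is $\mathbf S'''$. The central limit theorem and the delta method conclude the proof. ∎

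**Proof of Theorem 5.2.** We use Le Cam's two-point method with matched moments.

The map $a\mapsto(\sum_ia_i^k)_{k=1,\dots,r-1}$ is a local diffeomorphism wherever the $a_i$ are distinct, since its Jacobian is a nonzero multiple of a Vandermonde determinant. Hence there are $a$ and $b$ with $\sum a_i\ne\sum b_i$ and $\sum a_i^k=\sum b_i^k$ for $2\le k\le r-1$. Put
$$A=\sum_{i<r} a_i(Z_i^2-1),\qquad B=\sum_{i<r} b_i(Z_i^2-1).$$
Both are centered, and $\kappa_k(A)=2^{k-1}(k-1)!\sum a_i^k$ for $k\ge2$. So $A$ and $B$ have the same moments up to order $r-1$.

Let $\varphi$ be the standard normal density. The variables $Z_r+\varepsilon A$ and $Z_r+\varepsilon B$ have densities
$$q_A(y)=\mathrm E\,\varphi(y-\varepsilon A),\qquad q_B(y)=\mathrm E\,\varphi(y-\varepsilon B).$$
In what follows, $\varepsilon>0$ is small and $C$ denotes constants that do not depend on it. Jensen's inequality gives
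$$q_A(y)\ge\varphi(y)\exp(-\varepsilon^2\mathrm EA^2/2)\ge\varphi(y)/2.$$

Expand $t\mapsto\varphi(y-t)$ to order $r-1$. The polynomial terms cancel in $q_A-q_B$. For the remainder, use
$$|\varphi^{(r)}(y-t)|\le C(1+|y|+|t|)^r\varphi(y)e^{|yt|}.$$
If $|y|\le\varepsilon^{-1/2}$ and $|t|\le\varepsilon|A|$, then $|yt|\le\sqrt\varepsilon\,|A|$, and likewise for $B$. Both variables have finite exponential moments near zero. It follows that
$$|q_A(y)-q_B(y)|\le C\varepsilon^r(1+|y|)^r\varphi(y),\qquad|y|\le\varepsilon^{-1/2}.$$
Outside this range both laws have mass $O(\varepsilon^{2r})$, by Markov's inequality at order $4r$. Therefore
$$\int(\sqrt{q_A}-\sqrt{q_B})^2\le\int_{|y|\le\varepsilon^{-1/2}}\frac{(q_A-q_B)^2}{q_A}+C\varepsilon^{2r}\le C\varepsilon^{2r}.$$

Take $\varepsilon=c_0T^{-1/(2r)}$ with $c_0$ small. Then $|\varepsilon a|\le1$ and $|\varepsilon b|\le1$, and the $T$-fold products of the two laws are at total variation distance at most $1/2$. Under any design, the data from $f_{\varepsilon a}$ and $f_{\varepsilon b}$ are the same function of these $T$ noise variables and of independent randomness. Their laws are thus at distance at most $1/2$ as well.

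For $f_{\varepsilon a}$, with $u=\varepsilon\sum a_i$,
$$S_1'''=\frac{(1-u)^2\operatorname{Var}X_1}{(1-u)^2\operatorname{Var}X_1+\operatorname{Var}X_2}.$$
The derivative at $u=0$ is nonzero. The indices of the two models therefore differ by at least $2cT^{-1/(2r)}$ for some $c>0$. No value of $\widehat S$ is at distance less than $cT^{-1/(2r)}$ from both, so the two error probabilities add up to at least $1/2$. ∎

## Appendix B. The arithmetic of Gaussian moments

All series in this appendix are formal, and no convergence is used. Let $\mathcal K$ be the set of real Laurent series in $\lambda$ whose coefficients all lie in some finitely generated subring of $\mathbf R$, which may depend on the series. It contains $\mathbf R$ and is stable under sums, products and differentiation. It is a field, since inverting a nonzero series only requires adjoining the inverse of its first nonzero coefficient.

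The factorization below is the usual expansion around a saddle point. What we need in addition is that its second factor belongs to $\mathcal K$.

**LEMMA B.1.** *For every real polynomial $P$,*
$$\sum_{k\ge0}\frac{\lambda^k}{k!}\,\mathrm E P(Z)^k=e^{\Lambda_P(\lambda)}\,U_P(\lambda),$$
*where $\Lambda_P$ and $U_P$ are power series in $\mathcal K$ with $\Lambda_P(0)=0$ and $U_P(0)=1$.*

*Proof.* Let $\mathcal R$ be the ring generated by $1/2$ and the coefficients of $P$. Iterating (3.1) shows that the components of $\zeta$ lie in $\lambda\mathcal R[[\lambda]]$. So does $\Lambda_P$.

For $a\in\mathbf R^r$, a translation of the Gaussian integral gives
$$\mathrm E P(Z)^k=\mathrm E\big[P(Z+a)^k\,e^{-a\cdot Z-|a|^2/2}\big].$$
The right side can be expanded in powers of $a$ under the expectation, so this is also an identity of formal series in $a$. Substitute $a=\zeta(\lambda)$, multiply by $\lambda^k/k!$ and sum over $k$. Each power of $\lambda$ receives finitely many contributions.

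The resulting exponent is $\lambda P(Z+\zeta)-\zeta\cdot Z-|\zeta|^2/2$. Its constant term in $Z$ is $\Lambda_P$, and its linear term vanishes by (3.1). This gives the factorization, with
$$U_P=\mathrm E\exp\Big(\sum_{|\alpha|\ge2}c_\alpha Z^\alpha\Big),\qquad c_\alpha=\lambda\,\frac{\partial^\alpha P}{\alpha!}(\zeta)\in\lambda\mathcal R[[\lambda]].\tag{B.1}$$
Expanding the exponential, we get
$$U_P=\sum_{(k_\alpha)}\frac{\mathrm E Z^\nu}{\prod_\alpha k_\alpha!}\prod_\alpha c_\alpha^{k_\alpha},\qquad\nu=\sum_\alpha k_\alpha\alpha .$$

It remains to show that the rational number $t=\mathrm E Z^\nu/\prod_\alpha k_\alpha!$ lies in $\mathbf Z[1/2]$. It is zero unless all the $\nu_i$ are even. In that case,
$$(\mathrm E Z^\nu)^2=\prod_{i=1}^r\nu_i!\,\binom{\nu_i}{\nu_i/2}2^{-\nu_i}.$$
Since $\nu_i=\sum_\alpha\alpha_ik_\alpha$ and multinomial coefficients are integers, $\nu_i!$ is divisible by $\prod_\alpha(k_\alpha!)^{\alpha_i}$. Hence $\prod_i\nu_i!$ is divisible by $\prod_\alpha(k_\alpha!)^{|\alpha|}$. Because $|\alpha|\ge2$, it is divisible by $\prod_\alpha(k_\alpha!)^2$. Thus $t^2\in\mathbf Z[1/2]$, and so $t\in\mathbf Z[1/2]$. ∎

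The first step of the next proof is the classical computation of the curvature of a rank-one differential equation in positive characteristic; see [11].

**LEMMA B.2.** *Let $h_1,\dots,h_q$ be distinct power series in $\mathcal K$ without constant term. Then $e^{h_1},\dots,e^{h_q}$ are linearly independent over $\mathcal K$.*

*Proof.* We first show that if $h\in\mathcal K$ is a nonzero power series without constant term, then $u=e^h$ is not in $\mathcal K$. Suppose it is. Choose a finitely generated ring $\mathcal R\subset\mathbf R$ that contains the coefficients of $h$ and $u$, and the inverse of one nonzero coefficient of $h'$. The quotient of a finitely generated ring by a maximal ideal is a finite field. Let $\mathbf F$ be such a quotient of $\mathcal R$, and let $\ell$ be its characteristic. The image of $h'$ in $\mathbf F[[\lambda]]$ is nonzero.

Faà di Bruno's formula gives, in $\mathcal R[[\lambda]]$,
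$$u^{(\ell)}=u\sum_{\Pi}\prod_{D\in\Pi}h^{(|D|)},$$
where $\Pi$ runs over the partitions of the set $\mathbf Z/\ell\mathbf Z$. Translations act on these partitions and preserve the summands. Since $\ell$ is prime, all orbits have size $\ell$ except two fixed points: the partition with one block and the partition into singletons. Hence, in $\mathbf F[[\lambda]]$,
$$u^{(\ell)}=u\,\big(h^{(\ell)}+(h')^\ell\big).$$
The $\ell$th derivative of every series in $\mathbf F[[\lambda]]$ is zero, because a product of $\ell$ consecutive integers is divisible by $\ell$. So $u\,(h')^\ell=0$. This is impossible, since $u(0)=1$, $h'\ne0$ and $\mathbf F[[\lambda]]$ has no zero divisors.

Now suppose that the lemma fails, and take a relation $\sum_{i=1}^qV_ie^{h_i}=0$ with nonzero $V_i\in\mathcal K$ and $q$ minimal. Clearly $q\ge2$. Divide by $V_1e^{h_1}$ and differentiate. With $W_i=V_i/V_1$, this gives
$$\sum_{i=2}^q\big(W_i'+(h_i-h_1)'W_i\big)e^{h_i-h_1}=0.$$
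By minimality, all the coefficients of this shorter relation vanish. Thus $W_2e^{h_2-h_1}$ has derivative zero and is a nonzero real constant. It follows that $e^{h_2-h_1}\in\mathcal K$, which contradicts the first step. ∎
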